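# A Variation of Order 3/2 in Optimal Control with Mixed Constraints That Are Dependent at Junction Times

Claude

*Autonomous unpublished manuscript*

**Abstract:** We characterize weak minima with quadratic growth for problems of Bolza with mixed inequality and equality constraints, along normal extremals with finitely many junction times. Between junctions, the active control gradients are uniformly independent. At junctions they may be dependent, and the only rank hypothesis is that of Mangasarian and Fromovitz. There we also assume one-sided smoothness, multipliers vanishing at most linearly, and inactive constraints vanishing at most quadratically. The characterization involves a new functional, of order 3/2 in the state, which couples the junctions. Quadratic growth holds exactly when the strengthened Legendre–Clebsch condition holds, this functional is coercive, and the second variation, corrected by explicit junction terms, is positive. The first two conditions together are equivalent to an integral Weierstrass inequality. A polynomial example shows that no condition imposed at each time separately can replace them.

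**Keywords:** optimal control; mixed constraints; weak minima; no-gap conditions; Weierstrass excess function

**MSC:** 49K15

## 1. Introduction

In this paper, we obtain necessary and sufficient conditions for quadratic growth when the control gradients of the active mixed constraints become dependent at finitely many times. The classical theory decides quadratic growth by a pointwise condition on the Hamiltonian and by the sign of the second variation. We show that a third test is needed here. It concerns a variation whose order lies between the first and the second. Under hypotheses (H1)–(H3) below, we identify this variation and prove that the resulting conditions are complete.

Our starting point is the sufficiency theorem of Sánchez Licea [1], proved by the method of McShane [2] and Hestenes [3]. That theorem needs no rank condition. Its distinctive hypothesis is a lower bound for the *integral* of the Weierstrass excess function, taken *along admissible processes*, and so at the varied state. As noted in [1], its conditions need not be free of a gap with the necessary ones. Two questions arise. Can the integral hypothesis be replaced by a pointwise one? If not, what does it measure, and what must accompany it in an exact criterion?

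When the active gradients are independent at all times, including one-sided limits, pointwise conditions suffice. The no-gap theory of Osmolovskii [4–7], which grew out of [8], combines quadratic growth of the Hamiltonian at the reference state with coercivity of the second variation; see also [9,10]. Bonnans, Dupuis and Pfeiffer [11,12] obtain second order conditions under an inward condition of Mangasarian–Fromovitz type. Their sufficiency theorem uses a Legendre form hypothesis, and they close the gap under further assumptions that include linear independence.

Example 1 below shows that the classical criterion is false under the Mangasarian–Fromovitz condition alone. Its extremal has critical cone $\{0\}$ and satisfies the maximum principle with quadratic growth, yet it is not a weak minimum.

The mechanism is as follows. With nonunique multipliers, the solution of a finite-dimensional program can move by the square root of a perturbation, as shown by Gauvin and Janin [13]; see also [14]. Near a junction, a state displacement $h^2$ can thus make a control displacement $h$ profitable during a time $h$. This changes the cost by $h^3$, while the second variation is of size $h^4$. Such a control also displaces the state by $h^2$, so the effects at different junctions are coupled.

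Several ingredients have precedents. The difficulty caused by multipliers tending to zero goes back to Dunn [15]. Additional second order terms occur in the theory of broken extremals [4], in Kawasaki's envelope effect [16], and in [17]. Separating concentrated variations from the others is a method used in [5,12,18]. To our knowledge, the variation of order 3/2 and the resulting characterization are new.

Section 2 contains the problem, the definitions and the necessary conditions. Section 3 contains the characterization and two examples. Four supplementary lemmas are proved in Section 4, and the theorems in Section 5. Section 6 discusses the hypotheses, and Section 7 gives the conclusions.

## 2. An Auxiliary Theorem

Let $\mathcal T=[t_1,t_2]$, and let $P,Q$ be a partition of $\{1,\dots,q\}$. A *process* is a pair $z=(x,u)$ with $x:\mathcal T\to\mathbf R^n$ absolutely continuous and $u\in L^\infty(\mathcal T;\mathbf R^m)$. We minimize
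$$I(z)=\ell(x(t_2))+\int_{\mathcal T}\Gamma(t,x,u)\,dt$$
over the *admissible* processes, those satisfying
$$\dot x=f(t,x,u)\ \text{a.e.},\qquad x(t_1)=\xi_1,\qquad \psi(x(t_2))=0\in\mathbf R^r,$$
$$\varphi_i(t,x,u)\le0\ \ (i\in P),\qquad \varphi_i(t,x,u)=0\ \ (i\in Q)\qquad\text{a.e.}\tag{1}$$
A free final end-point corresponds to $r=0$.

Fix an admissible process $\hat z$. After translating the variables, we assume that $\hat z=(0,0)$, $\xi_1=0$, $f(t,0,0)=0$, $\Gamma(t,0,0)=0$ and $\ell(0)=0$. All hypotheses refer to the translated data. The process $\hat z$ is a *weak minimum* if $I(z)\ge0$ for all admissible $z$ with $\|z\|_\infty$ small.

The functions $\ell,\psi$ are $C^2$. The functions $\Gamma,f,\varphi$ are measurable in $t$ and $C^2$ in $(x,u)$ near the origin. There, they and their derivatives in $(x,u)$ up to order two are bounded, and are continuous in $(x,u)$ uniformly in $t$. Derivatives without arguments are evaluated at $(t,0,0)$. A star denotes transposition, and $a_+=\max\{a,0\}$.

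We assume that $\hat z$ is an *extremal*. This means that there are a Lipschitz function $\omega$, a function $\nu\in L^\infty$ and a vector $\beta$ with the following properties. For $i\in P$, we have $\nu_i\ge0$ and $\nu_i\varphi_i(t,0,0)=0$. Moreover, the functions
$$\mathcal F=\Gamma-\omega^*f+\nu^*\varphi-\dot\omega^*x,\qquad e(x)=\ell(x)+\beta^*\psi(x)+\omega(t_2)^*x$$
satisfy $\mathcal F_x=0$, $\mathcal F_u=0$ a.e. and $e'(0)=0$.

Set $G=\mathcal F-\nu^*\varphi$. For a process with $x(t_1)=0$, integration by parts gives
$$\mathcal L(z):=I(z)+\beta^*\psi(x(t_2))+\int_{\mathcal T}\omega^*(\dot x-f)\,dt=e(x(t_2))+\int_{\mathcal T}G(t,x,u)\,dt.\tag{2}$$
In particular, $\mathcal L=I$ on admissible processes.

Let $\Theta\subset\mathcal T$ be a finite set of *junctions* containing $t_1$ and $t_2$, and put $d(t)=\operatorname{dist}(t,\Theta)$. An *arc* is a component of $\mathcal T\setminus\Theta$. A *side* of $\theta\in\Theta$ is a small one-sided punctured neighborhood of $\theta$ in $\mathcal T$. We make three hypotheses.

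**(H1)** The set $A=\{i:\varphi_i(t,0,0)=0\}$, which contains $Q$, is constant on each arc. For some $c_0>0$, on every arc,
$$\varphi_{Au}\varphi_{Au}^*\ge c_0\,\mathrm{Id},\qquad \nu_i(t)\ge c_0d(t)\ \ (i\in A\cap P),\qquad \varphi_i(t,0,0)\le-c_0d(t)^2\ \ (i\notin A).$$

**(H2)** On each side of each $\theta$, the function $\varphi$ agrees with a $C^2$ function of $(t,x,u)$ defined near $(\theta,0,0)$. Also, $\nu$ is $C^1$ up to $\theta$, and $f_u$, $\mathcal F_{uu}$ have limits at $\theta$. A bar denotes these one-sided values at $(\theta,0,0)$, and $\dot\nu$ denotes the one-sided derivative at $\theta$. Put $B=\{i:\bar\varphi_i=0\}$. We assume that some $v^\circ$ satisfies
$$\bar\varphi_{iu}v^\circ=0\ \ (i\in Q),\qquad \bar\varphi_{iu}v^\circ<0\ \ (i\in B\cap P).$$

A *variation* is a pair $w=(y,v)$, with $v\in L^2$ and $y$ absolutely continuous on each arc, such that
$$\dot y=f_xy+f_uv,\qquad \varphi_{Ax}y+\varphi_{Au}v=0\qquad\text{a.e.}$$
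The function $y$ may jump at junctions. Let $Y_0$ be the space of variations with $y$ continuous and $y(t_1)=0$. The last hypothesis is normality.

**(H3)** $\{\psi'(0)y(t_2):w\in Y_0\}=\mathbf R^r$.

The gradients $\bar\varphi_{iu}$, $i\in B$, may be dependent. Given (H1), the smoothness in (H2) holds if the original data are $C^2$ in all variables and the reference control is $C^2$ up to the ends of each arc. Away from $\Theta$, measurability in $t$ is enough.

We now attach several objects to a junction $\theta$. Let $\mathbf R_\theta$ be $[0,\infty)$ if $\theta=t_1$, $(-\infty,0]$ if $\theta=t_2$, and $\mathbf R$ otherwise. In a formula containing $s\in\mathbf R_\theta$, the sign of $s$ selects the side.

- Put $A^+=Q\cup\{i\in P:\bar\nu_i>0\}$ and $B^0=\{i\in B:\bar\varphi_{it}=0\}$, so that $A^+\subset A\subset B^0\subset B$. For $\Sigma\supset A^+$, write $\chi\preceq_\Sigma0$ if $\chi_i\le0$ on $\Sigma$ and $\chi_i=0$ on $A^+$. Define
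$$K(s)=\{v:s\bar\varphi_t+\bar\varphi_uv\preceq_B0\},\qquad K^0=\{v:\bar\varphi_uv\preceq_B0\}.$$
Since $s\bar\varphi_t\preceq_B0$, we have $0\in K^0\subset K(s)$.

- The multipliers on a side form the set
$$N=\{\mu\in\mathbf R^q:\ \mu_i\ge0\ (i\in P),\ \ \mu_i=0\ (i\notin B),\ \ \mu^*\bar\varphi_u=\bar\nu^*\bar\varphi_u\}.$$
By (H1) and (H2), this is a compact polytope. Let $N^0$ consist of its elements supported in $B^0$. Then $\bar\nu\in N^0$.

- With $b(s,y,v)=\bar\varphi_xy+\tfrac12s^2\bar\varphi_{tt}+s\bar\varphi_{tu}v+\tfrac12\bar\varphi_{uu}[v,v]$, define
$$L(s,y,v)=\tfrac12v^*\bar{\mathcal F}_{uu}v-s\dot\nu^*\bar\varphi_uv+\max_{\mu\in N^0}(\mu-\bar\nu)^*b(s,y,v),$$
$$M(s,y,v)=\tfrac12v^*\bar{\mathcal F}_{uu}v+\max_{\mu\in N}(\mu-\bar\nu)^*\big(s\bar\varphi_t+b(0,y,v)\big).$$

- A *chain* consists of a variation $(y,v)$ with $v$ bounded, and of one pair $(y_\theta,v_\theta)$ on $\mathbf R_\theta$ for each $\theta$. Each $v_\theta$ is bounded, measurable and compactly supported, each $y_\theta$ is absolutely continuous, and
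$$v_\theta(s)\in K(s),\qquad y_\theta'=\bar f_uv_\theta,\qquad y_\theta(\pm\infty)=y(\theta\pm)\ \text{ on each side},$$
$$y_{t_1}(0)=0,\qquad \psi'(0)y_{t_2}(0)=0.$$
The **variation of order 3/2** along the chain is
$$\mathcal V=\sum_{\theta\in\Theta}\int_{\mathbf R_\theta}L(s,y_\theta(s),v_\theta(s))\,ds.$$
Replacing $(y,v,y_\theta,v_\theta)$ by $(h^2y,h^2v,h^2y_\theta(\cdot/h),hv_\theta(\cdot/h))$ multiplies the states by $h^2$ and $\mathcal V$ by $h^3$. This explains the name.

- Let $Z_\theta$ be the cone of all $\xi\in\mathbf R^n$ such that $(\mu-\bar\nu)^*\bar\varphi_x\xi\le0$ for all $\mu\in N^0$, on each side of $\theta$. The *critical cone* is
$$Y=\{w\in Y_0:\ \psi'(0)y(t_2)=0,\ \ y(\theta)\in Z_\theta\ (\theta\in\Theta)\}.$$

- For $\xi\in Z_\theta$, the *junction term* is $S_\theta(\xi)=\int_{\mathbf R_\theta}\{g_1(s,\xi)+g_2(s,\xi)\}\,ds$, where
$$g_1(s,\xi)=\inf_{v\in K^0}M(s,\xi,v),$$
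$$g_2(s,\xi)=\inf_v\big\{-s\dot\nu^*\chi:\ \chi=\bar\varphi_x\xi+\bar\varphi_uv+\tfrac12s^2\bar\varphi_{tt}\preceq_{B^0}0\big\}.$$

- The *second variation* and the *corrected second variation* are
$$J''(w)=y(t_2)^*e''(0)y(t_2)+\int_{\mathcal T}\{y^*\mathcal F_{xx}y+2y^*\mathcal F_{xu}v+v^*\mathcal F_{uu}v\}\,dt,$$
$$\mathcal J(w)=\tfrac12J''(w)+\sum_{\theta\in\Theta}S_\theta(y(\theta))\qquad(w\in Y).$$

Lemma 1 will show that $\mathcal V$ is finite and that $S_\theta$ is well defined in $[-\infty,\infty)$.

**Theorem 1.** *Let the extremal $\hat z$ satisfy (H1)–(H3) and be a weak minimum. Then $\mathcal F_{uu}$ is positive semidefinite on $\ker\varphi_{Au}$ a.e., $\mathcal V\ge0$ along every chain, and $\mathcal J\ge0$ on $Y$.*

## 3. The Principal Result

The Weierstrass excess function at the reference control is
$$E(t,x,u)=\mathcal F(t,x,u)-\mathcal F(t,x,0)-\mathcal F_u(t,x,0)u.$$
Consider the following conditions, in which $\delta$ and $C$ stand for some positive constants.

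**(i)** For a.e. $t$, $v^*\mathcal F_{uu}v\ge\delta|v|^2$ whenever $\varphi_{Au}v=0$.

**(ii)** $\mathcal V\ge\delta\sum_\theta\|v_\theta\|_2^2$ along every chain.

**(iii)** $\mathcal J(w)>0$ for every nonzero $w\in Y$.

**(iv)** For all admissible $z$ with $\|z\|_\infty$ small,
$$\int_{\mathcal T}\{E(t,x,u)-\nu^*\varphi(t,x,u)\}\,dt\ge\delta\|u\|_2^2-C\|x\|_2^2.$$

Condition (iv) weakens hypothesis (v) of [1, Theorem 1], since $-\nu^*\varphi\ge0$ and a loss in $x$ is allowed. Finally, define the *defect* of a process by
$$\Delta(z)=\|\dot x-f(\cdot,x,u)\|_1+|\psi(x(t_2))|.$$

**Theorem 2.** *Let the extremal $\hat z$ satisfy (H1)–(H3). Then (iv) holds if and only if both (i) and (ii) hold. Moreover, the following statements are equivalent.*

*(a) For some $\epsilon,\delta>0$, every admissible $z$ with $\|z\|_\infty<\epsilon$ satisfies $I(z)\ge\delta\|u\|_2^2$.*

*(b) Conditions (i), (ii) and (iii) hold.*

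*(c) Conditions (iii) and (iv) hold.*

*(d) For some $\epsilon,\delta,C>0$, every process satisfying (1), $x(t_1)=0$ and $\|z\|_\infty<\epsilon$ satisfies*
$$\mathcal L(z)+C\Delta(z)^{3/2}\ge\delta\|u\|_2^2.$$

*In general, the exponent $3/2$ in (d) cannot be increased.*

We call (a) *quadratic growth*.

**Corollary 1.** *Let the extremal $\hat z$ satisfy (H1)–(H3).*

*(a) If (iv) holds and $J''>0$ on $Y\setminus\{0\}$, then quadratic growth holds.*

*(b) Suppose that $(\mu-\bar\nu)^*\bar\varphi_x=0$ for all $\mu\in N^0$, on every side. This is the case if the gradients $\bar\varphi_{iu}$, $i\in B^0$, are independent. Then (ii) is equivalent to the pointwise inequalities $L(s,0,v)\ge\delta|v|^2$ for $v\in K(s)$.*

**Proof.** Under (iv), the junction terms are nonnegative on $Y$, by Theorem 2 and Lemma 4. This gives (a). In (b), $L$ does not depend on $y$, so the pointwise inequalities imply (ii). Conversely, if one fails at $(s_0,v_0)$, put $v_\theta(s)=(s/s_0)v_0$ near $s_0$ and zero elsewhere. By (H3), this extends to a chain with the other $v_{\theta'}$ equal to zero (see Section 4), and that chain violates (ii). □

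**Example 1.** *For $\gamma>0$, minimize*
$$\int_0^1\{tu_1+u_1^2+(1-t)u_2+u_3\}\,dt$$
*subject to $\dot x=\gamma u_1$, $x(0)=0$, and*
$$-u_1\le0,\qquad -u_2\le0,\qquad -u_3-u_2^2\le0,\qquad -u_3+u_2^2-x-(1-t)^2\le0.$$
*The zero process has quadratic growth if and only if $\gamma<2^{5/3}$. For $\gamma>2^{5/3}$, it is not a weak minimum.*

Here $\omega=0$, $\nu=(t,1-t,1,0)$, $A=\{1,2,3\}$, $\Theta=\{0,1\}$ and $\mathcal F=u_1^2-u_2^2$. Hypotheses (H1)–(H3) hold. Along the zero process, independence of the active gradients fails only at $t=1$. Since $\varphi_{Au}$ is invertible and $\varphi_{Ax}=0$, we have $Y_0=\{0\}$. Thus (i) and (iii) hold trivially.

The classical pointwise condition also holds for every $\gamma$. Separating the cases $2v^2\le a^2$ and $2v^2\ge a^2$ gives
$$av+\max\{-v^2,\ v^2-a^2\}\ge(\sqrt2-1)v^2\qquad(a,v\ge0).\tag{3}$$
The maximum in (3) has modulus at most $v^2$. Hence every $u$ feasible at $(t,0)$ satisfies
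$$\Gamma(t,0,u)\ge\tfrac15(u_1^2+u_2^2+|u_3|).$$

It remains to examine (ii). At $\theta=0$ we have $v=(v_1,0,0)$ with $v_1\ge0$, and $L=sv_1+v_1^2$. At $\theta=1$ we have $v=(0,v_2,0)$ with $v_2\ge0$, and
$$L=|s|v_2+\max\{-v_2^2,\ v_2^2-y-s^2\}.$$
Along a chain, the state on the arc and at the second junction is the constant $\xi=\gamma\int_0^\infty v_1\,ds\ge0$.

For given $\xi$, the first integral is least for $v_1=\frac12(2\sqrt{\xi/\gamma}-s)_+$, and its value is $\frac43(\xi/\gamma)^{3/2}$. The second integrand is concave in $v_2$ up to $v_*=\sqrt{(\xi+s^2)/2}$ and increasing afterwards. Its minimum is therefore $-v_*(v_*-|s|)_+$, whose integral is $-\xi^{3/2}/(3\sqrt2)$. Thus, for given $\xi$,
$$\min\mathcal V=\Big(\frac{4}{3\gamma^{3/2}}-\frac1{3\sqrt2}\Big)\xi^{3/2}.$$
The coefficient changes sign at $\gamma=2^{5/3}$. If $\delta|v|^2$ is subtracted from both integrands, the same computation applies for $\delta<\sqrt2-1$, and the coefficient depends continuously on $\delta$. Hence (ii) holds exactly when $\gamma<2^{5/3}$. Theorems 1 and 2 give the assertions.

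Now replace $t$ by $1-t$ in $\Gamma$ and $\varphi$. The junction with dependent gradients comes first, and every chain has $y_0\equiv0$. By (3), the new problem has quadratic growth for every $\gamma$.

For $\gamma>2^{5/3}$, we thus have two problems with the same instantaneous data $(\Gamma,f,\varphi,\omega,\nu)(t,\cdot)$, met in opposite order, and with critical cone $\{0\}$. One has quadratic growth, and in the other the zero process is not a weak minimum. Conditions imposed on the instantaneous data at each time separately, together with conditions on the critical cone, cannot distinguish them.

Finally, return to the original problem with $\gamma<2^{5/3}$. Let $x$ increase linearly from $0$ to a small $\xi>0$ on $[0,\frac12]$ and then remain constant. Take $u_1=0$, and minimize pointwise over $(u_2,u_3)$. Then $\Delta=\xi$ and $\mathcal L=-\xi^{3/2}/(3\sqrt2)$. This proves the last assertion of Theorem 2.

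**Example 2.** *Minimize*
$$-\gamma x(1)^2+\int_0^1\{u_1^2+u_2^2+(1-t)u_2\}\,dt$$
*subject to $\dot x=u_1$, $x(0)=0$, $-u_2\le0$ and $\pm x-u_2-(1-t)^2\le0$. The zero process has quadratic growth if and only if $\gamma<5/4$.*

Here $\nu=(1-t,0,0)$ and $\mathcal F=|u|^2$. Hypotheses (H1)–(H3) hold, and so do (i) and (ii), because $L\ge|v|^2$ on $K(s)$. At $\theta=1$,
$$N=\{0\},\qquad Z_1=\mathbf R,\qquad g_1=0,\qquad g_2=|s|(|\xi|-s^2)_+.$$
Therefore $S_1(\xi)=\xi^2/4$ and
$$\mathcal J(w)=\int_0^1\dot y^2\,dt-\big(\gamma-\tfrac14\big)y(1)^2.$$
The assertion follows from Theorem 2. For $1<\gamma<5/4$, quadratic growth holds although $J''$ takes negative values on $Y$.

## 4. Supplementary Lemmas

Hypotheses (H1)–(H3) remain in force, and $c,C$ denote positive constants that may change from line to line.

We use Hoffman's lemma [19] in the following form. The distance from a point to the nonempty solution set of a finite linear system is at most a constant times the violation of the system. The constant does not depend on the right-hand side.

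On the arcs, set
$$R=\varphi_{Au}^*(\varphi_{Au}\varphi_{Au}^*)^{-1},\qquad D=-R\varphi_{Ax},\qquad \Pi=\mathrm{Id}-R\varphi_{Au},$$
with $D=0$ and $\Pi=\mathrm{Id}$ if $A$ is empty. These matrices are bounded, and for all $x,u$,
$$u=Dx+\Pi u+R(\varphi_{Ax}x+\varphi_{Au}u).\tag{4}$$
Variations are thus the solutions of $\dot y=f_xy+f_uv$ with $v=Dy+\Pi p$ and $p\in L^2$.

On $Y_0$, the *trace* $(y(\theta))_{\theta\in\Theta}$ is a continuous linear function of $p$ with finite-dimensional range. Since $L^\infty$ is dense in $L^2$, each $w\in Y_0$ is a limit of bounded elements of $Y_0$ with the same trace. By (H3), we can fix bounded $w^1,\dots,w^r\in Y_0$ such that the vectors $\psi'(0)y^j(t_2)$ form the standard basis of $\mathbf R^r$.

Given a bounded $p$ and functions $v_\theta$ as in the definition of a chain, forward integration meets every requirement of a chain except possibly the terminal one. The *$\lambda$-shift* adds $\sum_j\lambda_jw^j$ to the variation and $\sum_j\lambda_jy^j(\theta)$ to each $y_\theta$. It adds $\lambda$ to $\psi'(0)y_{t_2}(0)$, so exactly one shift is a chain.

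**Lemma 1.** *On each side, the following hold.*

*(a) If $A^+\subset\Sigma\subset B$ and $a\in\mathbf R^q$, then*
$$\min_v\big\{-\bar\nu^*\chi:\ \chi=a+\bar\varphi_uv,\ \chi_i\le0\ (i\in\Sigma\cap P),\ \chi_Q=0\big\}=\max_{\mu\in N,\ \operatorname{supp}\mu\subset\Sigma}(\mu-\bar\nu)^*a.$$
*There is a minimizer $\varpi(a,\Sigma)$, Borel in $a$, with $|\varpi|\le C|a|$.*

*(b) For $\mu\in N^0$ and all $s,y$,*
$$(\mu-\bar\nu)^*\bar\varphi_{tt}\le-c|\mu-\bar\nu|,\tag{5}$$
$$0\le L(s,y,0)\le C\big(\operatorname{dist}(y,Z_\theta)-cs^2\big)_+.\tag{6}$$

*(c) Let $\xi\in Z_\theta$. Then $M(s,\xi,0)=0$ for large $|s|$. The function $g_2(\cdot,\xi)$ is nonnegative, bounded and compactly supported. Its defining program has a minimizer that is measurable in $s$ and bounded on bounded sets.*

**Proof.** (a) The two programs are dual. The first is feasible by (H1) and (H2), and $\bar\nu$ is feasible for the second. Take the minimizer of least norm. Hoffman's lemma, applied to the optimal set, gives the bound.

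(b) Put $\kappa=\mu-\bar\nu$. Since $\kappa^*\bar\varphi_u=0$ and the rows indexed by $A$ are independent, $|\kappa|\le C\sum_{i\notin A}\mu_i$. By (H1), $\bar\varphi_{itt}=0$ on $A$ and $\bar\varphi_{itt}\le-2c_0$ on $B^0\setminus A$. This proves (5). Together with $\kappa^*\bar\varphi_xy\le C|\kappa|\operatorname{dist}(y,Z_\theta)$, it gives (6).

(c) In $M(s,\xi,0)$, vertices of $N$ lying in $N^0$ contribute at most zero. The other vertices satisfy $s\mu^*\bar\varphi_t\le-c|s|$, and $\bar\nu$ contributes zero. This proves the first assertion.

By (a), with $\Sigma=B^0$ and $a=\bar\varphi_x\xi$, some $v$ satisfies $\bar\varphi_x\xi+\bar\varphi_uv\preceq_{B^0}0$. This $v$ is feasible for $g_2(s,\xi)$ for every $s$. Since $s\dot\nu_i>0$ on $A\setminus A^+$, we obtain $0\le g_2\le C|s|$. For large $|s|$, a fixed $v$ with $(\bar\varphi_x\xi+\bar\varphi_uv)_A=0$ is feasible, so $g_2=0$. The objective is $|s|$ times a fixed affine function, so Hoffman's lemma again bounds the minimizer of least norm. □

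**Lemma 2.** *Let $t=\theta+s$ lie on a side, and let $(t,x,u)$ satisfy (1). As $(s,x,u)\to0$, write*
$$\mathcal E=o(1)(s^2+|u|^2)+C|x|(|s|+|x|+|u|).$$
*Then, for $\mu\in N$ and $\kappa=\mu-\bar\nu$,*
$$-\bar\nu^*\varphi(t,x,u)\ge\kappa^*\big(s\bar\varphi_t+b(s,x,u)\big)-|\kappa|\mathcal E.\tag{7}$$
*Moreover,*
$$G\ge L(s,x,u)-\mathcal E,\qquad G\ge M(s,x,u)-\mathcal E-C|s|(|s|+|u|).\tag{8}$$

**Proof.** Since $\mu^*\varphi\le0$, we have $-\bar\nu^*\varphi\ge\kappa^*\varphi$. Taylor's formula, with $\kappa^*\bar\varphi=0$ and $\kappa^*\bar\varphi_u=0$, gives (7). Up to errors bounded by $\mathcal E$, we also have
$$\mathcal F=\tfrac12u^*\bar{\mathcal F}_{uu}u,\qquad (\nu(t)-\bar\nu)^*\varphi=s\dot\nu^*\bar\varphi_uu.$$
The second relation uses that $\nu$ is supported in $A$. Maximizing (7) over $N^0$ and over $N$ gives (8). □

Denote the violation of (1) by $V=\sum_{i\in P}(\varphi_i)_++\sum_{i\in Q}|\varphi_i|$.

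**Lemma 3.** *There are maps $U$ and $X$, measurable in $t$ and uniformly Lipschitz in their other, sufficiently small, arguments, with the following properties.*

*(a) On the arcs, $U=U(t,x,p,\zeta)$ satisfies $\varphi_A(t,x,U)=\zeta$ and*
$$U=Dx+\Pi p+R\zeta+O(|x|^2+|p|^2+|\zeta|^2),\qquad |U-p|\le C|\varphi_A(t,x,p)-\zeta|.$$

*(b) On the sides, $(t,x,X(t,x,u))$ satisfies (1), and $|X(t,x,u)-u|\le CV(t,x,u)$.*

**Proof.** For (a), solve $\varphi_A(t,x,U)=\zeta$, $\Pi U=\Pi p$ by the implicit function theorem. Its constants are uniform by (H1). The last estimate follows from $p=U(t,x,p,\varphi_A(t,x,p))$.

For (b), the same theorem gives a $C^2$ map $\Xi(t,x,u)$ with $\varphi_Q(t,x,\Xi)=0$ and with $\Xi-u$ in the range of $\bar\varphi_{Qu}^*$. It satisfies $|\Xi-u|\le C|\varphi_Q|$, and $\Xi_uv^\circ=v^\circ$ at $(\theta,0,0)$. Thus, for $i\in B\cap P$, the function $a\mapsto\varphi_i(t,x,\Xi(t,x,u+av^\circ))$ is at most $CV$ at zero and has derivative at most $-c$ nearby. Take $X=\Xi(t,x,u+C'Vv^\circ)$ with $C'$ large. The constraints outside $B$ hold by continuity. □

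Let $L^\epsilon$ be obtained from $L$ by replacing $\bar\varphi_{tt}$ with $(1+\epsilon)\bar\varphi_{tt}$. By (5), $L^\epsilon\le L$ for $\epsilon\ge0$.

**Lemma 4.** *Suppose that (ii) holds.*

*(a) For some $\epsilon>0$, every chain satisfies $\sum_\theta\int L^\epsilon(s,y_\theta,v_\theta)\,ds\ge\frac\delta2\sum_\theta\|v_\theta\|_2^2$.*

*(b) If $w\in Y$, then on each side $M(s,y(\theta),a)\ge\delta|a|^2$ for all $a\in K^0$. In particular, $0\le S_\theta(y(\theta))<\infty$.*

**Proof.** (a) Dividing a chain by $1+\epsilon$ gives a chain, because $K(s)$ is convex and contains zero. Only the terms quadratic in $v$ contribute to the difference in
$$\Big|L^\epsilon(s,y,v)-(1+\epsilon)L\Big(s,\frac y{1+\epsilon},\frac v{1+\epsilon}\Big)\Big|\le C\epsilon|v|^2.$$
Apply (ii) to the divided chain and take $\epsilon$ small.

(b) We may assume that $w$ is bounded. Let $v_\theta=a$ for $0<|s|<h$ on the given side, and let all junction controls vanish elsewhere. Forward integration with $p=v$, followed by a shift, gives a chain with $y_{\theta'}=y(\theta')+O(h)$ for every $\theta'$. By (6),
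$$\mathcal V=hL(0,y(\theta),a)+O(h^{3/2}),$$
where $L(0,\cdot,\cdot)$ refers to the given side. Hence $L(0,y(\theta),a)\ge\delta|a|^2$. Restricting the maximum in $M$ to $N^0$ shows that $M(s,\cdot,\cdot)\ge L(0,\cdot,\cdot)$. □

## 5. Proofs of Theorems 1 and 2

Lemmas 5 and 6 construct admissible processes and prove Theorem 1. Lemma 7 gives the matching lower bound.

**Lemma 5.** *If $\hat z$ is a weak minimum, then $\mathcal V\ge0$ along every chain.*

**Proof.** Fix a chain, and mark its $\lambda$-shift, $|\lambda|\le1$, by a superscript. Set
$$\Sigma(s)=\{i\in B:(s\bar\varphi_t+\bar\varphi_uv_\theta(s))_i=0\},\qquad \varpi_\theta(s)=\varpi\big(b(s,y_\theta,v_\theta),\Sigma(s)\big).$$
For $\mu\in N$, we have $\mu^*\bar\varphi_uv_\theta=\bar\nu^*\bar\varphi_uv_\theta=0$, so
$$\mu^*(s\bar\varphi_t+\bar\varphi_uv_\theta)=s\mu^*\bar\varphi_t.$$
Both sides are sums of nonpositive terms. Hence, for $s\ne0$, the multiplier $\mu$ is supported in $\Sigma(s)$ exactly when $\mu\in N^0$.

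Let $[-a,a]$ contain the supports of all $v_\theta$. For small $h>0$, solve $\dot x=f(t,x,u)$, $x(t_1)=0$, with the feedback
$$u=\begin{cases}X\big(t,x,\,hv_\theta(s)+h^2\varpi_\theta(s)\big),& t=\theta+hs,\ |s|\le a,\\ U(t,x,h^2v^\lambda(t),0),& d(t)>ah.\end{cases}$$

In the first region, the violation at the argument of $X$ is $O(h^2+|x|)$. Therefore $\dot x=h\bar f_uv_\theta(s)+o(h)+O(|x|)$ there. In the second region,
$$\dot x=(f_x+f_uD)x+h^2f_u\Pi v^\lambda+O(|x|^2+h^4).$$
By Gronwall's inequality, the solution exists on $\mathcal T$. It satisfies $h^{-2}x(\theta+hs)\to y_\theta^\lambda(s)$ in the first region and $h^{-2}x-y^\lambda\to0$ in the second. These limits are uniform, also in $\lambda$.

In the second region, for small $h$, we thus have $|x|+|u|\le Ch^2$ with $C$ independent of $a$. By (H1), the inactive constraints hold there if $a$ is fixed large enough. Hence (1) holds throughout.

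The continuous maps $\lambda\mapsto h^{-2}\psi(x(t_2))$ converge uniformly to the identity. Brouwer's theorem gives zeros $\lambda_h\to0$. The corresponding processes $z_h$ are admissible, and $\|z_h\|_\infty=O(h)$.

At the argument of $X$, the components of $\varphi$ indexed by $B$ equal
$$h(s\bar\varphi_t+\bar\varphi_uv_\theta)+h^2\big(b(s,y_\theta,v_\theta)+\bar\varphi_u\varpi_\theta\big)+o(h^2).$$
The violation is therefore $O(h^2)$ uniformly and $o(h^2)$ for a.e. fixed $s$. By Lemma 1(a), $h^{-2}G\to L(s,y_\theta,v_\theta)$ boundedly a.e. in the first region. In the second region $G=\mathcal F=O(h^4)$, and also $e(x(t_2))=O(h^4)$. By (2),
$$0\le I(z_h)=h^3\mathcal V+o(h^3).\qquad\square$$

**Lemma 6.** *If $\hat z$ is a weak minimum, then $\mathcal J\ge0$ on $Y$, and $\mathcal F_{uu}$ is positive semidefinite on $\ker\varphi_{Au}$ a.e.*

**Proof.** By approximation with a fixed trace, it suffices to consider a bounded $w\in Y$. At a junction $\theta$, write $\xi=y(\theta)$. Fix $\epsilon\in(0,1)$ and bounded, measurable, compactly supported functions $v_\theta$ with values in $K^0$. Put
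$$\varpi_\theta(s)=\varpi\big(s\bar\varphi_t+b(0,\xi,v_\theta(s)),\ \{i\in B:\bar\varphi_{iu}v_\theta(s)=0\}\big).$$
Every $\mu\in N$ is supported in this index set, because $\mu^*\bar\varphi_uv_\theta=0$. Let $p_\theta(s)$ be the minimizer for $g_2((1-\epsilon)s,\xi)$ given by Lemma 1(c), and let $\zeta_\theta=(\bar\varphi_x\xi+\bar\varphi_up_\theta)_A$.

We fix a large $a_2$, and then a large $a_1$. For small $\tau>0$ and $|\lambda|\le1$, use the feedback
$$u=\begin{cases}X\big(t,x,\sqrt\tau\,v_\theta(s)+\tau\varpi_\theta(s)\big),& t=\theta+\tau s,\ \ |s|\le a_1,\\ X\big(t,x,U(t,x,\tau p_\theta(s),\tau\zeta_\theta(s))\big),& t=\theta+\sqrt\tau s,\ \ a_1\sqrt\tau<|s|\le a_2,\\ U(t,x,\tau v^\lambda(t),0),& d(t)>a_2\sqrt\tau,\end{cases}$$
where $(y^\lambda,v^\lambda)=w+\sum_j\lambda_jw^j$.

In the first region $u=O(\sqrt\tau+|x|)$, and in the second $u=O(\tau+|x|)$. Gronwall's inequality gives $\|x-\tau y^\lambda\|_\infty=O(\tau^{3/2})$. As in Lemma 5, the inactive constraints hold in the third region when $a_2$ is large. Brouwer's theorem now gives an admissible process $z_\tau$ with $\lambda=O(\sqrt\tau)$. Since $y$ is Lipschitz,
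$$x=\tau\xi+O(\tau^{3/2})\quad\text{in the first two regions.}$$

In the first region, the expansion used in Lemma 5 now reads
$$\varphi=\sqrt\tau\,\bar\varphi_uv_\theta+\tau\big(s\bar\varphi_t+b(0,\xi,v_\theta)+\bar\varphi_u\varpi_\theta\big)+o(\tau)\quad\text{on }B.$$
Thus $\tau^{-1}G\to M(s,\xi,v_\theta(s))$ boundedly a.e. For large $a_1$, this limit function vanishes when $|s|>a_1$.

In the second region, let $u'$ be the value of $U$. Lemma 3 gives $u'=\tau p_\theta+O(\tau^{3/2})$. At $u'$, the constraints indexed by $A$ hold by construction. The others in $B$ satisfy
$$\varphi_i\le C\tau-cd\quad(i\in B\setminus B^0),\qquad \varphi_i\le C\tau^{3/2}-c\epsilon d^2\quad(i\in B^0\setminus A).$$
For small $\tau$, the constants in the first bound do not depend on $a_1$, so that bound is negative when $a_1$ is large. The second bound uses the factor $1-\epsilon$ in the choice of $p_\theta$. Hence the integral of $V(t,x,u')$ is $O(\tau^{9/4})$, and applying $X$ changes $\int G$ by $o(\tau^2)$. Since $\bar\nu_A^*\zeta_\theta=0$,
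$$G(t,x,u')=\tau^{3/2}\big\{(1-\epsilon)^{-1}g_2((1-\epsilon)s,\xi)+o(1)\big\}$$
uniformly. We take $a_2$ large enough to cover the support of this function.

In the third region, $G=\mathcal F$ and $z_\tau/\tau-w\to0$ uniformly. Adding the three contributions,
$$0\le\lim_{\tau\to0}\frac{I(z_\tau)}{\tau^2}=\tfrac12J''(w)+\sum_\theta\int_{\mathbf R_\theta}\big\{M(s,\xi,v_\theta)+(1-\epsilon)^{-2}g_2(s,\xi)\big\}\,ds.$$
Let $\epsilon\to0$. On each side, take a dense sequence in $K^0$ starting with zero. For $|s|\le k$, let $v_\theta(s)$ minimize $M(s,\xi,\cdot)$ among its first $k$ terms, and put $v_\theta=0$ elsewhere. Monotone convergence as $k\to\infty$ gives $\mathcal J(w)\ge0$.

Since $S_\theta(0)\le0$, it follows that $J''\ge0$ on the elements of $Y_0$ with zero trace. Given $p\in L^\infty$, multiply it by $\pm1$-valued functions tending weakly to zero. The resulting elements of $Y_0$ have states tending uniformly to zero, so corrections tending to zero make their traces vanish. In the limit, $\int(\Pi p)^*\mathcal F_{uu}\Pi p\,dt\ge0$. As $p$ is arbitrary, the last assertion follows. □

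This proves Theorem 1.

**Lemma 7.** *Assume (i) and (ii). Let $z_k=(x_k,u_k)$ satisfy (1) and $x_k(t_1)=0$. Suppose that*
$$\|z_k\|_\infty\to0,\qquad \tau_k:=\|u_k\|_2>0,\qquad \Delta(z_k)=o(\tau_k^{4/3}),\qquad \limsup_k\frac{\mathcal L(z_k)}{\tau_k^2}\le0.$$
*Then, along a subsequence, $x_k/\tau_k\to y$ uniformly and $u_k/\tau_k\rightharpoonup v$ in $L^2$, where $w=(y,v)$ is a nonzero element of $Y$ and $\mathcal J(w)\le0$.*

**Proof.** We omit the index $k$ and use the same $\delta$ in (i) and (ii). The undifferentiated functions $\varphi$, $\mathcal F$ and $G$ are evaluated along $z$. Put
$$\rho=-\nu^*\varphi\ge0,\qquad \zeta=\varphi_{Ax}x+\varphi_{Au}u=\varphi_A+O(|x|^2+|u|^2).$$

*Step 1: the weak limit.* Gronwall's inequality gives $\|x\|_\infty\le C\tau$, and (2) then gives $\int\rho\le C\tau^2$. By (H1) and (H2),
$$\int_{\mathcal T}d\,|\zeta|\,dt\le C\tau^2,\qquad \int|\varphi_{A^+}|\,dt\le C\tau^2\ \text{ on each side}.\tag{9}$$
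Pass to a subsequence with $u/\tau\rightharpoonup v$. Since $\|\dot x-f_xx-f_uu\|_1=o(\tau)$, the functions $x/\tau$ converge uniformly to the corresponding solution $y$ of the linearized equation. By (9) and the bound on $\Delta$, we have $w\in Y_0$ and $\psi'(0)y(t_2)=0$.

*Step 2: times at distance of order $\sqrt\tau$ from a junction.* On a side, write $t=\theta+\sqrt\tau s$ and $\xi=y(\theta)$. The integrals of $|u|^2/\tau$ and $|\varphi_{A^+}|/\tau$ with respect to $s$ are $O(\sqrt\tau)$. Along a further subsequence, both functions tend to zero for a.e. $s$. For such $s$, Taylor's formula gives
$$\varphi/\tau=\bar\varphi_x\xi+\bar\varphi_uu/\tau+\tfrac12s^2\bar\varphi_{tt}+o(1)\quad\text{on }B^0.\tag{10}$$
For $\mu\in N^0$, we have $(\mu-\bar\nu)^*\varphi/\tau\le-\bar\nu^*\varphi/\tau\to0$. Hence $(\mu-\bar\nu)^*b(s,\xi,0)\le0$. Letting $s\to0$ shows that $\xi\in Z_\theta$. Thus $w\in Y$.

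By (10) and Hoffman's lemma, $u/\tau$ is within $o(1)$ of the feasible set defining $g_2(s,\xi)$. On $A\setminus A^+$ we have $\nu_i(t)=\sqrt\tau s\dot\nu_i(1+o(1))$, and the other terms of $\rho$ are nonnegative. Therefore
$$\liminf\tau^{-3/2}\rho(\theta+\sqrt\tau s)\ge g_2(s,\xi)\quad\text{for a.e. }s.\tag{11}$$

*Step 3: a partition of $\mathcal T$.* Fix $\epsilon$ as in Lemma 4(a), and then a small $\sigma>0$. From now on, $c$ and $C$ do not depend on $k$ or $\sigma$. The symbols $o$ and $O$ refer to $k\to\infty$ with $\sigma$ fixed. Inequalities hold for large $k$, depending on $\sigma$. Set
$$T_1=\{\sigma d\le\tau\},\qquad T_2=\{t\notin T_1:|u|\ge\sigma d\},\qquad T_3=\mathcal T\setminus(T_1\cup T_2).$$
Then $|T_1|=O(\tau)$ and $\sup_{T_2}d\to0$. From $\sigma^2\int_{T_2}d^2\le\tau^2$ we obtain $|T_2|=O(\tau^{2/3})$.

On $T_3$ we have $|x|+|u|+|\zeta|\le C\sigma d$. Put $\eta=\sigma^{1/3}\tau^{4/3}$. By (9),
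$$\int_{T_3}|\zeta|^2\,dt\le C\sigma\tau^2,\qquad \int_{T_3}|\zeta|\,dt\le C\eta.\tag{12}$$
For the second inequality, split the integral at $d=a$ to obtain the bound $C\sigma a^2+C\tau^2/a$, and take $a=(\tau^2/\sigma)^{1/3}$.

*Step 4: the set $T_1$.* From here on, write $t=\theta+s$. Let $\tilde u$ be the projection of $u$ onto $K^0$. By Hoffman's lemma,
$$|u-\tilde u|\le C(|s|+|x|+|u|^2+|\varphi_{A^+}|).$$
By (9) and $\|\varphi_{A^+}\|_\infty\to0$, this is $o(\tau)$ in $L^2(T_1)$. Also, $x=\tau y(\theta)+o(\tau)$ on $T_1$. Thus (8) gives
$$\int_{T_1}G\,dt\ge\sum_\theta\int_{|s|\le\tau/\sigma}M(s,\tau y(\theta),\tilde u)\,ds-o(\tau^2).\tag{13}$$
Since $M(\tau s,\tau\xi,\sqrt\tau a)=\tau M(s,\xi,a)$, the sum is at least $\tau^2\sum_\theta\int_{|s|\le1/\sigma}g_1(s,y(\theta))\,ds$.

*Step 5: construction of a chain.* If $\theta+s\in T_2$ lies on a side of $\theta$, let $v_\theta(s)$ be the projection of $u(\theta+s)$ onto $K(s)$. Put $v_\theta(s)=0$ otherwise. Then $|v_\theta|\le|u|$. On $T_2$, Hoffman's lemma gives
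$$|u-v_\theta|\le C(|x|+s^2+|u|^2+|\varphi_{A^+}|).$$
Since $|s|\le|u|/\sigma$ there, it follows that
$$\|u-v_\theta\|_{L^1(T_2)}=O(\tau^{5/3}),\qquad \|u-v_\theta\|_{L^2(T_2)}=o(\tau),\qquad \|v_\theta\|_1=O(\tau^{4/3}),\tag{14}$$
where the first two norms are taken near $\theta$.

Integrate forward with these $v_\theta$ and with $p=u\mathbf 1_{T_3}$. Call the resulting states $\tilde y$ on the arcs and $y_\theta$ at the junctions. Define
$$\pi(\theta+s)=y_\theta(s)-y_\theta(\pm\infty)$$
on each side, and $\pi=0$ elsewhere. The support of $\pi$ shrinks to $\Theta$, so (14) gives $\|\pi\|_1=o(\tau^{4/3})$. The function $\tilde y+\pi$ is absolutely continuous on $\mathcal T$ and takes the value $y_\theta(0)$ at $\theta$.

Both $x$ and $\tilde y+\pi$ vanish at $t_1$ and solve
$$\dot\xi=(f_x+f_uD)\xi+f_u\Pi u\mathbf 1_{T_3}+\sum_\theta\bar f_uv_\theta(t-\theta)$$
up to an error whose $L^1$ norm is at most $C\eta$. For $\tilde y+\pi$, the error is $-(f_x+f_uD)\pi$. For $x$, it consists of the following parts:

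- the defect and the linearization remainder, which are $o(\tau^{4/3})$;
- the term $f_uR\zeta$ on $T_3$, which comes from (4) and is bounded by (12);
- the term $f_u(u-Dx)$ on $T_1$, which is $O(\tau^{3/2})$;
- the term $f_u(u-Dx)-\bar f_uv_\theta$ on $T_2$, which is $o(\tau^{4/3})$ by (14) and (H2).

Hence $\|x-\tilde y-\pi\|_\infty\le C\eta$, and so $|\psi'(0)y_{t_2}(0)|\le C\eta$. Moreover,
$$|\tilde y(\theta+s)-\tilde y(\theta\pm)|\le C(\tau|s|+\sigma s^2),$$
and $\tau|s|\le\sigma s^2$ outside $T_1$.

A shift with $|\lambda|\le C\eta$ therefore produces a chain, still denoted by $(y_\theta,v_\theta)$, such that
$$|x(\theta+s)-y_\theta(s)|\le C(\eta+\sigma s^2)\quad\text{on the sides, outside }T_1,\tag{15}$$
$$\sup_{s\in\mathbf R_\theta}|y_\theta(s)-\tau y(\theta)|=o(\tau).\tag{16}$$

*Step 6: comparison with $\mathcal V$.* Let $T_3'=T_3\cap\{d\le\sigma\sqrt\tau\}$. For $\kappa\in N^0-\bar\nu$ and $\sigma$ small, (5) and (15) give
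$$\kappa^*\bar\varphi_x(x-y_\theta)-\tfrac\epsilon2s^2\kappa^*\bar\varphi_{tt}-C\sigma|\kappa|s^2\ \ge\ |\kappa|(cs^2-C\eta)\ \ge\ -C(\eta-cs^2)_+\tag{17}$$
on $T_2\cup T_3'$. The integral of $(\eta-cs^2)_+$ is at most $C\eta^{3/2}=C\sigma^{1/2}\tau^2$.

On $T_2$, we have $\int_{T_2}\mathcal E=o(\tau^2)$. By (14), replacing $L(s,x,u)$ with $L(s,x,v_\theta)$ changes its integral by $o(\tau^2)$. Thus (8) and (17) give
$$\int_{T_2}G\ge\int_{T_2}L^\epsilon(s,y_\theta,v_\theta)-C\sigma^{1/2}\tau^2-o(\tau^2).$$

On $T_3'$, both $\mathcal E$ and $|b(s,x,u)-b(s,x,0)|$ are at most $C\sigma s^2$. Also, $\rho\ge-\bar\nu^*\varphi-o(1)|\varphi_{A^+}|$. Thus (7), (9) and (17) give
$$\int_{T_3'}\rho\ge\int_{T_3'}L^\epsilon(s,y_\theta,0)-C\sigma^{1/2}\tau^2-o(\tau^2).$$

For all remaining $s\in\mathbf R_\theta$, we have $v_\theta(s)=0$. By (6) and (16),
$$L^\epsilon(s,y_\theta,0)\le C(o(\tau)-cs^2)_+.$$
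This bound vanishes for $|s|>\sigma\sqrt\tau$, and its integral over $T_1$ is $o(\tau^2)$. We may therefore complete the integrals of $L^\epsilon$ to all of $\mathbf R_\theta$. Lemma 4(a) and (14) yield
$$\int_{T_2}G+\int_{T_3'}\rho\ge\frac\delta2\int_{T_2}|u|^2-C\sigma^{1/2}\tau^2-o(\tau^2).\tag{18}$$

*Step 7: the remaining terms.* For a.e. $s$ with $|s|>\sigma$, Step 2 shows that $\theta+\sqrt\tau s$ eventually belongs to $T_3\setminus T_3'$. By (11) and Fatou's lemma,
$$\int_{T_3\setminus T_3'}\rho\ge\tau^2\sum_\theta\int_{|s|>\sigma}g_2(s,y(\theta))\,ds-o(\tau^2).\tag{19}$$

Put $p_k=\Pi(u\mathbf 1_{T_3}/\tau-v)$. Then $p_k\rightharpoonup0$, because $|\mathcal T\setminus T_3|\to0$. By (4) and (12),
$$\big\|\mathbf 1_{T_3}z/\tau-w-(0,p_k)\big\|_2\le C\sigma^{1/2}+o(1).\tag{20}$$
Expand $e$ and $\mathcal F$ to second order. The cross terms between $w$ and $p_k$ tend to zero, and (i) applies to $p_k$. Hence
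$$e(x(t_2))+\int_{T_3}\mathcal F\ge\tau^2\Big\{\tfrac12J''(w)+\tfrac\delta2\|p_k\|_2^2-C\sigma^{1/2}-o(1)\Big\}.\tag{21}$$

*Step 8: conclusion.* The left-hand sides of (13), (18), (19) and (21) add up to $\mathcal L(z)$. Dividing by $\tau^2$ and letting $k\to\infty$, we obtain
$$0\ge\tfrac12J''(w)+\sum_\theta\Big\{\int_{|s|\le1/\sigma}g_1\,ds+\int_{|s|>\sigma}g_2\,ds\Big\}-C\sigma^{1/2}.$$
Letting $\sigma\to0$ gives $\mathcal J(w)\le0$.

Suppose that $w=0$. Then (13) and Lemma 4(b) give $\int_{T_1}G\ge\delta\int_{T_1}|u|^2-o(\tau^2)$. By (20),
$$\|p_k\|_2^2\ge\tau^{-2}\int_{T_3}|u|^2-C\sigma^{1/2}-o(1).$$
Since $\|u\|_2=\tau$, the same addition now gives $0\ge\delta/2-C\sigma^{1/2}$. This is false for small $\sigma$. □

**Proof of Theorem 2.** *(a) implies (b).* The process $\hat z$ is a weak minimum when $\Gamma$ is replaced by $\Gamma-\delta|u|^2$. This change preserves the multipliers, the hypotheses, the chains and $Y$. It lowers $\mathcal F_{uu}$ by $2\delta\,\mathrm{Id}$, lowers $\mathcal V$ by $\delta\sum_\theta\|v_\theta\|_2^2$, and lowers $\mathcal J$ by at least $\delta\|v\|_2^2$. Theorem 1 gives (i)–(iii).

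*(b) implies (d).* Otherwise, there are processes $z_k$ satisfying (1) and $x_k(t_1)=0$, with $\|z_k\|_\infty<1/k$ and
$$\mathcal L(z_k)+k\Delta(z_k)^{3/2}<\tau_k^2/k,\qquad \tau_k=\|u_k\|_2.$$
Gronwall's inequality and $\|x_k\|_\infty\le1$ give $\|x_k\|_\infty^2\le C(\tau_k^2+\Delta(z_k)^{3/2})$. By (2), we then have $\mathcal L(z_k)\ge-C(\tau_k^2+\Delta(z_k)^{3/2})$. Hence $\tau_k>0$ for large $k$, and $\Delta(z_k)=o(\tau_k^{4/3})$. Lemma 7 now contradicts (iii).

*(d) implies (a),* because $\Delta=0$ and $\mathcal L=I$ on admissible processes.

*Condition (iv).* For admissible $z$ near zero,
$$\|x\|_\infty^2\le2\|x\|_2\|\dot x\|_2\le C\|x\|_2\|u\|_2.$$
By (2), the difference between $I(z)$ and the integral in (iv) is
$$e(x(t_2))+\int_{\mathcal T}\{\mathcal F(t,x,0)+\mathcal F_u(t,x,0)u\}\,dt=O(\|x\|_2\|u\|_2).$$
After a change of constants, (iv) is therefore equivalent to
$$I(z)\ge\delta\|u\|_2^2-C\|x\|_2^2\quad\text{for admissible }z\text{ near zero}.\tag{22}$$
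If (22) holds, Theorem 1 applied to $\Gamma-\delta|u|^2+C|x|^2$ gives (i) and (ii).

Conversely, assume (i) and (ii), and suppose that (22) fails. Then there are admissible $z_k$ with $\|z_k\|_\infty\to0$ and
$$I(z_k)<\|u_k\|_2^2/k-k\|x_k\|_2^2.$$
Since $I(z_k)\ge-C\|u_k\|_2^2$, we have $u_k\ne0$ and $\|x_k\|_2=o(\|u_k\|_2)$. Lemma 7 gives a nonzero $w=(0,v)\in Y$ with $\mathcal J(w)\le0$. But $\varphi_{Au}v=0$, so (i) and Lemma 4(b) give $\mathcal J(w)>0$, a contradiction.

Thus (iv) is equivalent to (i) and (ii) together, and (b) is equivalent to (c). The sharpness of the exponent was shown in Example 1. □

## 6. Discussion Part

A state displacement of size $\tau$ can act near a junction in three ways.

| Length of time | Size of control | Change in cost | Described by |
|---|---|---|---|
| $\tau^{1/2}$ | $\tau^{1/2}$ | $\tau^{3/2}$ | $\mathcal V$ |
| $\tau$ | $\tau^{1/2}$ | $\tau^2$ | $g_1$ |
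| $\tau^{1/2}$ | $\tau$ | $\tau^2$ | $g_2$ |

Lemma 7 shows that, under (H1)–(H3), no other junction effect matters for quadratic growth. The arcs enter $\mathcal V$ only through linear relations among the vectors $y_\theta(\pm\infty)$. By Corollary 1, condition (ii) can be nonlocal only if an inactive constraint reaches zero tangentially and makes the junction multiplier nonunique.

Theorem 2 does not contain the results of [5–7], which need neither strict complementarity nor normality when the gradients are independent. Nor does it contain the theorem of [1], which has no rank hypothesis. We have not treated dependence along a whole arc, infinitely many junctions, or other orders of vanishing.

The last restriction is tied to the exponent. For $\alpha>1/2$, minimize
$$\int_0^1\{u_1^2+(1-t)^\alpha u_2+u_3\}\,dt$$
subject to $\dot x=u_1$, $x(0)=0$, $u_2\ge0$ and
$$u_3\ge-u_2^2,\qquad u_3\ge u_2^2-x-(1-t)^{2\alpha}.$$
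Take $u_1=2\xi$ on $[0,\frac12]$ and $u_1=0$ afterwards, with $\xi>0$ small. Minimizing pointwise as in Example 1 gives the cost
$$2\xi^2-c_\alpha\xi^{1+1/(2\alpha)},\qquad c_\alpha>0.$$
Thus every order strictly between one and two occurs under the Mangasarian–Fromovitz condition. The order $3/2$ corresponds to the rates in (H1).

## 7. Conclusions

For extremals satisfying (H1)–(H3), quadratic growth is equivalent to three conditions: the strengthened Legendre–Clebsch condition, coercivity of the variation of order $3/2$, and positivity of the corrected second variation. Their nonstrict forms are necessary for every weak minimum in this class.

The first two conditions are exactly the content of the integral Weierstrass inequality (iv), a weakened form of the hypothesis used in [1]. Example 1 shows that taking this inequality along admissible processes is essential: once the active gradients are dependent, even at a single time, it can carry information that neither pointwise conditions nor the second variation provide.
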